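# THE OPTIMAL ORDER OF INTERPOLATION FOR SOLUTIONS OF STRONGLY REGULAR PARAMETRIC VARIATIONAL INEQUALITIES OVER SEMIALGEBRAIC SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a strongly regular branch of solutions of a variational inequality with $d$ parameters, given by a function of class $C^r$, $r\ge2$, and a semialgebraic convex set. Such a branch is in general only Lipschitz continuous, and its singular set can be very irregular. We show that it can nevertheless be reconstructed from its values at $O(h^{-d})$ suitably placed nodes, with $L^p$ error $O(h^r)$ if $r<1+d/p$ and $O(h^{1+d/p-\eta})$ for every $\eta>0$ otherwise. Euler–Newton continuation supplies sufficiently accurate values at the cost of a bounded number of linearized problems per node. The reconstruction uses only these values and a priori bounds. For $p\ge1$ and at least $d+2$ unknowns, no method based on values of the solution has worst-case order above $\min\{r,1+d/p\}$, and for arbitrary convex sets the order drops to one. In the same setting we determine the optimal orders of deterministic and randomized cubature.

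**Key words.** variational inequality, strong regularity, Euler–Newton continuation, semialgebraic set, optimal recovery, cubature

**AMS subject classifications.** Primary, 49J53; Secondary, 14P10, 41A25, 65D32, 65H20, 90C31

## 1. Introduction

A nonsingular branch of solutions of a smooth equation $f(t,u)=0$ is as smooth as $f$. Accurate solutions at finitely many parameter values can therefore be interpolated with high order. We ask how much of this remains true for the variational inequality

$$f(t,u)+N_C(u)\ni0,\qquad t\in T:=[0,1]^d, \tag{1.1}$$

where $f:T\times\mathbb R^n\to\mathbb R^n$ and $N_C$ is the normal cone mapping of a closed convex set $C\subset\mathbb R^n$.

Dontchev, Krastanov, Rockafellar, and Veliov [8] settled the question of accuracy at the nodes. Their Euler–Newton method passes from $t_i$ to $t_{i+1}$ by solving

$$\begin{cases} f(t_i,u_i)+\nabla_tf(t_i,u_i)(t_{i+1}-t_i)+\nabla_uf(t_i,u_i)(v_{i+1}-u_i)+N_C(v_{i+1})\ni0,\\ f(t_{i+1},v_{i+1})+\nabla_uf(t_{i+1},v_{i+1})(u_{i+1}-v_{i+1})+N_C(u_{i+1})\ni0.\end{cases} \tag{1.2}$$

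For $d=1$ and step size $h$, they proved that the error at the nodes is $O(h^4)$ under strong regularity, and that every additional corrector doubles the order. They also observed that interpolation gives only $O(h)$ in the uniform norm, since the solution is merely Lipschitz continuous. The accuracy thus appears to be lost as soon as one leaves the nodes. This is especially costly with several parameters, as in explicit control laws or equilibria with random data, where resolution $h$ requires $h^{-d}$ nodes.

We assume throughout that $f$ is of class $C^r$ for an integer $r\ge2$, and that $\bar u:T\to\mathbb R^n$ is a continuous solution of (1.1) which is strongly regular at every $t$. Unless stated otherwise, $C$ is semialgebraic. This covers polyhedra and the second-order and semidefinite cones. We assume nothing about the set where the active constraints change. That set can be very irregular: if $C=\mathbb R_+$ and $f(t,u)=u-\psi(t)$, then $\bar u=\max\{\psi,0\}$, and any closed subset of $T$ is the zero set of $\bar u$ for some $\psi\in C^\infty$.

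Our main result (Theorem 5.1) constructs, from the values at $O(h^{-d})$ nodes, a function $\hat u$ such that

$$\|\hat u-\bar u\|_{L^p(T)}=O(h^r)\qquad\text{for all }\ 0<p<\frac d{r-1}. \tag{1.3}$$

In this range the constraint causes no loss of order at all. The reconstruction is nonlinear. It needs a priori bounds, but no other knowledge of $f$ or $C$.

Together with the lower bounds of section 6, this gives the following table, for $1\le p\le\infty$ and $n\ge d+2$. Each entry is the supremum of the numbers $\gamma$ for which a worst-case error $O(h^\gamma)$ can be obtained from $O(h^{-d})$ values of $\bar u$. Cubature means computing $\int_T\varphi(t,\bar u(t))\,dt$ for a given $\varphi$ that is Lipschitz continuous in $u$.

| Task | Arbitrary convex $C$ | Semialgebraic $C$ of bounded complexity | $C=\mathbb R^n$ |
|---|---|---|---|
| Recovery in $L^p$ | $1$ | $\min\{r,\ 1+d/p\}$ | $r$ |
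| Deterministic cubature | $1$ | $\min\{r,\ 1+d\}$ | $r$ |
| Randomized cubature | $1+d/2$ | $\min\{r+d/2,\ 1+d\}$ | $r+d/2$ |

The outer columns are the classical orders for Lipschitz and for $C^r$ functions [16]. The case $p=\infty$ confirms the observation in [8]. For $r\ge1+d/2$, the last row says that $N$ solved instances determine an expected value with error $O(N^{-1-1/d+\eta})$ for every $\eta>0$, whereas Lipschitz continuity gives $O(N^{-1/2-1/d})$. The placement of the nodes matters, since on a uniform grid the order in $L^p$ is at most $1+1/p$.

Later work on continuation has weakened the regularity assumptions of [8] and treated differential generalized equations [7, 19]. Integrators which locate switches, such as [13, 17], deal with one parameter and finitely many switches. For several parameters, piecewise affine approximate solutions are constructed in [4]. Quasi-Monte Carlo methods for linear two-stage programs are analyzed in [12], where rates close to $N^{-1}$ are obtained for the low-order ANOVA terms of the integrand. High-order recovery of piecewise smooth functions is known for isolated singularities and for smooth interfaces [2, 14], and semialgebraic approximants to nonsmooth functions are built from moments in [15]. To our knowledge, neither (1.3) nor the sharp orders in the middle column have been obtained before for general strongly regular branches.

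Several ideas in the proof have earlier sources. Replacing smooth data by Taylor polynomials and then using metric estimates for semialgebraic sets is Yomdin's method, and Lemma 2.4 is a version of the Davenport–Vitushkin covering bound; see [20]. The nodes come from the $\varepsilon$-net theorem [5, 11]. Counting cubes according to their behavior on all coarser scales follows the pattern of quantitative stratification [6]. The control variate in section 5 and the averaging argument in section 6 go back to Bakhvalov; see [16]. The main new step is Theorem 4.3. It shows that if two solutions differ in many cubes, then in one of those cubes they differ on a set too large to avoid the nodes.

Some limitations should be stated. The constants depend on the dimensions and on the complexity of $C$. The reconstruction takes polynomially many operations in $1/h$, but the exponent is large, and we do not propose it as a practical algorithm. For $r\ge1+d/p$ and $p<\infty$, the upper and lower bounds differ by a factor $h^{-\eta}$. The lower bounds apply to methods that use values of $\bar u$, and not to methods given a description of $C$.

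The upper bounds use no property of $N_C$ except that its graph is semialgebraic. They hold for any set-valued mapping with such a graph.

## 2. Background on strong regularity and semialgebraic sets

We write $|\cdot|$ for the maximum norm and $\mathbb B_\rho(x)$ for its closed balls. Cubes are closed and parallel to the axes. The notation $A\lesssim B$ means $A\le cB$, where $c$ depends only on the dimensions and on the fixed bounds and exponents in the statement at hand.

For $\tau\in T$ put

$$G_\tau(u)=f(\tau,\bar u(\tau))+\nabla_uf(\tau,\bar u(\tau))(u-\bar u(\tau))+N_C(u).$$

Strong regularity at $\tau$, in the sense of Robinson [18], means that $G_\tau^{-1}$ has a single-valued Lipschitz localization around $0$ for $\bar u(\tau)$.

**Definition 2.1.** For $K\ge1$, the class $\mathcal P(r,K)$ consists of the triples $(f,C,\bar u)$, with $\bar u$ a continuous solution of (1.1), such that:

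1. $|\bar u|\le K$, and the partial derivatives of $f$ of orders $1,\dots,r$ are continuous and bounded by $K$;
2. for every $\tau\in T$, the mapping $\sigma_\tau(y)=G_\tau^{-1}(y)\cap\mathbb B_{1/K}(\bar u(\tau))$ is a $K$-Lipschitz function on $\mathbb B_{1/K^2}(0)$;
3. $\operatorname{gph}N_C$ has complexity at most $K$.

Here a set has *complexity at most $s$* if it is a Boolean combination of at most $s$ polynomial inequalities of degree at most $s$. The complexity of a function is that of its graph.

Every branch satisfying our standing assumptions lies in one of these classes, after $f$ is cut off away from the graph of $\bar u$. Indeed, the constants of strong regularity are locally uniform in $\tau$ by [8, Theorem 2.4], and $T$ is compact; see also [7].

The next lemma is the form of Robinson's theorem that we need.

**Lemma 2.2.** *Let $(f,C,\bar u)\in\mathcal P(r,K)$, $\tau\in T$, and $0<\rho\le1/K$. Let $e:\mathbb B_\rho(\bar u(\tau))\to\mathbb R^n$ be $1/(2K)$-Lipschitz with $|e(\bar u(\tau))|\le\rho/(2K)$. Then $G_\tau(u)+e(u)\ni0$ has exactly one solution $u_e$ in this ball. For two such functions,*

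$$|u_e-u_{e'}|\le2K\,|e(u_{e'})-e'(u_{e'})|. \tag{2.1}$$

*Proof.* On the ball, $|e|\le\rho/K\le1/K^2$. Hence $u\mapsto\sigma_\tau(-e(u))$ maps the ball into itself and is a contraction with constant $1/2$. Its fixed points are the solutions. Finally,

$$|u_e-u_{e'}|\le K|e(u_e)-e'(u_{e'})|\le\tfrac12|u_e-u_{e'}|+K|e(u_{e'})-e'(u_{e'})|.\qquad∎$$

For $e'=0$ we get $|u_e-\bar u(\tau)|\le2K|e(\bar u(\tau))|$. In particular, $|\bar u(t)-\bar u(\tau)|\lesssim|t-\tau|$ for $t$ near $\tau$. Since $T$ is convex, $\bar u$ is Lipschitz continuous with a constant that is uniform over the class.

The estimate of [8] extends directly to several parameters. In each linearized problem we select the solution nearest to the point of linearization.

**Proposition 2.3.** *Let $(f,C,\bar u)\in\mathcal P(r,K)$, let $|t_{i+1}-t_i|\le2h$ for all $i$, and let $|u_0-\bar u(t_0)|\le h$. If $h$ is small enough, then method (1.2) with $q$ corrector steps is well defined, and*

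$$|u_i-\bar u(t_i)|\lesssim h^{2^{q+1}}\qquad(i\ge1).$$

*Proof.* Suppose $|u_i-\bar u(t_i)|\le h$, and let $\tau=t_{i+1}$. The predictor has the form $G_\tau(v)+e(v)\ni0$, where $e$ is affine with slope $O(h)$. Taylor's formula gives $e(\bar u(\tau))=O(h^2)$. By Lemma 2.2 there is exactly one solution in $\mathbb B_{1/K}(\bar u(\tau))$, and its error is $O(h^2)$. For small $h$ it is the solution nearest to $u_i$.

A corrector started at a point with error $\delta$ has the same form, with slope $O(\delta)$ and $e(\bar u(\tau))=O(\delta^2)$. Its result therefore has error $O(\delta^2)$. After $q$ correctors the error is $O(h^{2^{q+1}})$, which is at most $h$. This closes the induction. ∎

We use the following standard facts about semialgebraic sets in spaces of fixed dimension; see [3, 10], and [5, 11] for (S3).

**(S1)** A set defined by a fixed first-order formula from sets of bounded complexity and arbitrary real constants has bounded complexity.

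**(S2)** A set of bounded complexity meets every line in a bounded number of points and intervals. Its boundary has measure zero, and projections do not increase its dimension. A coordinate projection restricted to the set has a semialgebraic section of bounded complexity.

**(S3)** Sets of bounded complexity form a Vapnik–Chervonenkis class. Thus, for $\varepsilon,\delta\in(0,1/2]$, a sample of at least $c\,\varepsilon^{-1}\log(1/(\varepsilon\delta))$ independent uniform points of $T$ meets every such subset of $T$ of volume at least $\varepsilon$, with probability at least $1-\delta$.

**(S4)** A first-order formula of bounded size can be decided with a bounded number of operations. Given $m$ polynomials of bounded degree, one point for each realizable sign pattern can be found with $m^{O(1)}$ operations. An operation is an arithmetic operation, a comparison, or the extraction of a real root of a polynomial of bounded degree.

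For a set $I$ of indices, let $\pi_I$ be the corresponding coordinate projection. We call it a *$k$-projection* if $|I|=k$. Let $\mathcal N(A,\theta)$ be the number of cubes of the standard grid of side $\theta$ that meet $A$.

**Lemma 2.4.** *Let $A\subset[0,1]^m$ have complexity at most $s$, let $1\le k\le m$, and let $0<\theta\le1$. If no $k$-projection of $A$ contains a cube of side $\theta$, then $\mathcal N(A,\theta)\lesssim\theta^{-(k-1)}$.*

*Proof.* We may assume $A\ne\emptyset$, and we set $\operatorname{vol}\pi_\emptyset A=1$. Let $A_i=A+([-\theta,\theta]^i\times\{0\})$, so that $A_0=A$. These sets have bounded complexity. If $i\notin I$, then $\pi_IA_i=\pi_IA_{i-1}$. If $i\in I$, then (S2) and Fubini's theorem give

$$\operatorname{vol}\pi_IA_i\le\operatorname{vol}\pi_IA_{i-1}+c\,\theta\operatorname{vol}\pi_{I\setminus\{i\}}A_{i-1}.$$

Every grid cube meeting $A$ lies in $A_m$. Induction on $i$ therefore yields, without any assumption on the projections,

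$$\mathcal N(A,\theta)\lesssim\sum_I\theta^{-|I|}\operatorname{vol}\pi_IA. \tag{2.2}$$

Now let $|I|\ge k$. The set $\pi_IA$ contains no cube of side $\theta$, so every grid cube that meets it also meets its boundary. This boundary has measure zero. Its projection $\pi_{I'}$ lies in the closure of $\pi_{I'}A$, which has the same measure as $\pi_{I'}A$. Applying (2.2) to the boundary, we obtain

$$\theta^{-|I|}\operatorname{vol}\pi_IA\lesssim\sum_{I'\subsetneq I}\theta^{-|I'|}\operatorname{vol}\pi_{I'}A.$$

Repeated use of this inequality removes from (2.2) all terms with $|I|\ge k$. Each remaining term is at most $\theta^{-(k-1)}$. ∎

The next lemma says that a semialgebraic set extends in $k$ directions near each of its points, except above a set which is essentially of dimension $k-1$. It is important that the scale $\lambda$ is arbitrary.

**Lemma 2.5.** *Given $d,m,s\ge1$, there is a constant $c$, and for every $M\ge1$ there is $\theta\in(0,1]$, with the following property. Let $E\subset[0,1]^d\times[0,1]^m$ have complexity at most $s$, let $1\le k\le d$, and let $0<\lambda\le1$. Then there is a set $Z\subset[0,1]^d$ such that:*

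1. *$\mathcal N(Z,1/M)\le cM^{k-1}$;*
2. *if $z=(t,w)\in E$ and $t\notin Z$, then $\pi_I(E\cap\mathbb B_\lambda(z))$ contains a cube of side $\theta\lambda$ for some $I\subset\{1,\dots,d\}$ with $|I|=k$.*

*Proof.* Let $E'$ be the set of $z\in E$ at which the conclusion of part 2 fails, and let $Z$ be its projection to the $t$-space. By (S1), both sets have complexity bounded independently of $\theta$ and $\lambda$. By Lemma 2.4, it suffices to show that no $k$-projection of $Z$ contains a cube of side $1/M$.

Suppose that $\pi_IZ=\pi_IE'$ contains such a cube. Let $\Gamma\subset E'$ be a section of bounded complexity over that cube. Since $\Gamma$ has dimension $k$, its $(k+1)$-projections have empty interior. Lemma 2.4 gives $\mathcal N(\Gamma,\lambda)\le c_1\lambda^{-k}$. Hence some grid cube $R$ of side $\lambda$ satisfies

$$\operatorname{vol}\pi_I(\Gamma\cap R)\ge M^{-k}\lambda^k/c_1.$$

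Take $z\in\Gamma\cap R$. We have $R\subset\mathbb B_\lambda(z)$ and $z\in E'$, so $\pi_I(\Gamma\cap R)$ contains no cube of side $\theta\lambda$. Lemma 2.4, applied after rescaling $\pi_IR$, bounds its volume by $c_2\theta\lambda^k$. This is a contradiction if $\theta<M^{-d}/(c_1c_2)$. ∎

## 3. Local models of a solution branch

A dyadic cube $Q\subset T$ of level $j$ has side $\ell_Q=2^{-j}$ and $2^d$ children. Fix $m\ge1$ and put

$$Q^*=\{t\in T:\operatorname{dist}(t,Q)\le\ell_Q\},\qquad W=[-1,1]^m,\qquad W_Q=\ell_Q^{\,r}\,W.$$

If $P\subset Q$ are dyadic cubes, then $P^*\subset Q^*$.

**Definition 3.1.** Let $h=2^{-J}$. A *model tree* of depth $J$ with constants $(L,s)$ assigns to every dyadic cube $Q$ of level at most $J$ an $L$-Lipschitz function $\Phi_Q$ on $T\times W$, of complexity at most $s$, subject to the following condition. Whenever $Q'$ is a child of $Q$, $t\in Q'^*$, and $w'\in W_{Q'}$, there is $w\in W_Q$ such that

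$$|\Phi_{Q'}(t',w')-\Phi_Q(t',w)|\le L\ell_Q^{\,r-1}|t'-t|+Lh^{r+1}\quad\text{for all }t'\in Q'^*. \tag{3.1}$$

We write $v_Q=\Phi_Q(\cdot,0)$. The function *represented* by the tree equals $v_P$ on each cube $P$ of level $J$, with any choice among these values on common faces.

The last term in (3.1) leaves room for rounding. We iterate (3.1), using $r\ge2$ and $Jh\le1$. For any cubes $P\subset Q$ of the tree and any $t\in P^*$, we obtain $w\in W_Q$ such that

$$|v_P(t')-\Phi_Q(t',w)|\le2L\ell_Q^{\,r-1}|t'-t|+Lh^r\quad\text{for all }t'\in P^*. \tag{3.2}$$

Taking $t'=t$ gives

$$|v_P-v_Q|\le2L\ell_Q^{\,r}\quad\text{on }P^*. \tag{3.3}$$

**Proposition 3.2.** *There are $L$ and $s$, depending only on $d,n,r,K$, such that every problem in $\mathcal P(r,K)$ has a model tree of every depth, with $m=n$ and constants $(L,s)$, for which $|\Phi_Q|\le L$, condition (3.1) holds without its last term, and*

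$$|v_Q-\bar u|\le\tfrac12L\ell_Q^{\,r}\quad\text{on }Q^*. \tag{3.4}$$

*Proof.* Let $f_\tau$ be the Taylor polynomial of degree $r-1$ of $f$ at $(\tau,\bar u(\tau))$. Choose $\rho>0$ small, and then $\rho'>0$ small. By Lemma 2.2, for $|t-\tau|\le\rho'$ and $|y|\le\rho'$ the inclusion

$$f_\tau(t,u)+N_C(u)\ni y$$

has exactly one solution $S_\tau(t,y)$ in $\mathbb B_\rho(\bar u(\tau))$. The function $S_\tau$ is $\kappa$-Lipschitz, and $S_\tau(\tau,0)=\bar u(\tau)$. The constants $\rho,\rho',\kappa$ are uniform over $\tau$ and over the class. By (S1), $S_\tau$ has bounded complexity.

Let $A$ and $j_0$ be constants to be chosen, in this order. For a cube $Q$ of level at least $j_0$, with center $\tau$, set

$$\Phi_Q(t,w)=S_\tau(t,Aw)\quad\text{on }Q^*\times W_Q.$$

Extend this function to $T\times W$ by first projecting onto the box $Q^*\times W_Q$.

Write $\ell=\ell_Q$. Let $Q'$ be a child of $Q$ with center $\tau'$, let $w'\in W_{Q'}$, and put $u'=\Phi_{Q'}(\cdot,w')$. If $A\ell^{r-1}\le1$, then the graph of $u'$ over $Q'^*$ lies within distance $O(\ell)$ of both expansion points, with a constant independent of $A$. By Taylor's theorem the function

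$$e(t')=(f_\tau-f_{\tau'})(t',u'(t'))$$

is bounded by $c_1\ell^r$ and is $c_1\ell^{r-1}$-Lipschitz on $Q'^*$, with $c_1$ independent of $A$.

Choose $A=2c_1$, and then take $j_0$ large. Uniqueness of the solution gives

$$u'(t')=S_\tau(t',Aw'+e(t'))\qquad(t'\in Q'^*).$$

For $t\in Q'^*$ put $w=w'+e(t)/A$. Then $|w|\le\ell^r/4+\ell^r/2$, and

$$|u'(t')-\Phi_Q(t',w)|\le\kappa|e(t')-e(t)|\le\kappa c_1\ell^{r-1}|t'-t|.$$

This is (3.1) without its last term. Similarly, on $Q^*$ we have $\bar u(t)=S_\tau\big(t,(f_\tau-f)(t,\bar u(t))\big)$, which gives (3.4) for $L$ large.

For levels below $j_0$ set $\Phi_Q(t,w)=A'w$, where $A'2^{-rj_0}$ bounds all the models of level $j_0$. If the child $Q'$ has level below $j_0$, take $w=w'$ in (3.1). If it has level $j_0$, take $w=\Phi_{Q'}(t,w')/A'$. Since $\ell_Q\ge2^{-j_0}$ for these cubes, all requirements hold after $L$ is enlarged. ∎

If $C$ and the Taylor polynomials of $f$ are available, then (3.4) already gives an approximation of order $r$ in the uniform norm. Our task is to work with the values of $\bar u$ alone.

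## 4. A sampling inequality

For $h\le\ell\le1$ put

$$\mu(\ell)=h^d\big(1+\log_2(\ell/h)\big)^3.$$

**Definition 4.1.** A finite set $X\subset T$ is *$(h,s)$-dense* if it meets every dyadic cube of side $h$ and has the following property. For every dyadic cube $Q$ with $\ell_Q\ge h$, every function $g:T\to\mathbb R$ of complexity at most $s$, and every $a\in\mathbb R$,

$$g\le a\ \text{ on }X\cap Q\quad\Longrightarrow\quad\operatorname{vol}\{t\in Q:g(t)>a\}\le\mu(\ell_Q). \tag{4.1}$$

**Lemma 4.2.** *For every $h=2^{-J}$ there is an $(h,s)$-dense set with $O(h^{-d})$ points. Moreover, $N\ge2$ independent uniform points form an $(h,s)$-dense set with probability at least $1-1/N$, provided that $h^d\ge cN^{-1}\log N$. The constants depend only on $d$ and $s$.*

*Proof.* The sets in (4.1) have bounded complexity, also after $Q$ is rescaled to $T$. By (S3), for each $l\ge0$ there is a nonempty set $X_l\subset T$ with $O(2^{dl}/(l+1)^2)$ points that meets every such rescaled set of volume greater than $2^{-dl}(l+1)^3$.

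Place a scaled copy of $X_{J-j}$ in every cube of level $j$, for $j=0,\dots,J$. The union is $(h,s)$-dense. Its cardinality is at most a constant times $2^{dJ}\sum_l(l+1)^{-2}$.

The second assertion follows from (S3) with $\varepsilon=h^d/2$ and $\delta=1/N$. ∎

The next theorem is the central estimate of the paper.

**Theorem 4.3.** *Let $v$ be represented by a real-valued model tree of depth $J$ with constants $(L,s)$. Let $h=2^{-J}$, let $X$ be $(h,s)$-dense, and suppose that*

$$v_Q\le L\ell_Q^{\,r}\ \text{ on }X\cap Q^*\quad\text{for every cube }Q\text{ of the tree}. \tag{4.2}$$

*Then $v\le2Lh$, and the positive part of $v$ satisfies*

$$\|v_+\|_{L^p}\lesssim h^r\qquad\text{for every }\ 0<p<\frac d{r-1}.$$

*Proof.* Each cube of side $h$ contains a node, so $v\le Lh^r+Lh\le2Lh$.

Since $rp<dr/(r-1)$, we can choose $\eta\in(0,1/2)$ and $\beta$ such that

$$rp<\beta<\frac{d(r-\eta)}{r-1}.$$

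Let $M\ge\max\{d,4\}$ be a power of two, to be fixed in Step 2. We say that a dyadic cube of side $M^{-i}$ has *generation* $i$. Fix $j\ge0$ with $\ell:=M^{-j}\ge h$. We will prove that

$$\operatorname{vol}\{v>(5d+3)L\ell^r\}\lesssim(h/\ell)^\beta. \tag{4.3}$$

Define the thresholds

$$a_k=\big(5(d-k)+1\big)L\ell^r,\qquad k=0,\dots,d.$$

A cube $P$ of generation $j$ is called *marked* if $v_P>a_0$ at some point of $P$.

*Step 1: ranks.* For a cube $Q$ of generation $i<j$ and for $k=1,\dots,d$, put

$$E_k(Q)=\{(t,w)\in Q^*\times W_Q:\ \Phi_Q(t,w)>a_{k-1}-L\ell^r\},\qquad\lambda_Q=\ell^r/\ell_Q^{\,r-1}.$$

After a translation, dividing $t$ by $3\ell_Q$ and $w$ by $3\ell_Q^r$ maps $E_k(Q)$ into the unit cube. Apply Lemma 2.5 with $\lambda=(\ell/\ell_Q)^r/3$ and with $3M$ in place of $M$. In the original coordinates we obtain $\theta=\theta(M)$ and sets $Z_k(Q)$ with two properties.

(a) The set $Z_k(Q)$ is covered by $cM^{k-1}$ cubes of side $\ell_Q/M$, where $c$ does not depend on $M$.

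(b) If $(t,w)\in E_k(Q)$ and $t\notin Z_k(Q)$, then some $k$-projection of the set

$$\{t':\ |t'-t|\le\lambda_Q,\ \ (t',w')\in E_k(Q)\text{ for some }w'\text{ with }|w'-w|\le\ell^r\} \tag{4.4}$$

contains a cube of side $\theta\lambda_Q$.

Let $Q'\subset Q$ have generation $i+1$. Its *rank* is the largest $k\in\{0,\dots,d\}$ such that $Q'^*$ is disjoint from $Z_1(Q),\dots,Z_k(Q)$. If the rank is at most $k<d$, then $Q'^*$ meets one of $Z_1(Q),\dots,Z_{k+1}(Q)$. By (a), this happens for at most $c_0M^k$ cubes $Q'$, where $c_0\ge1$ does not depend on $M$. Thus, for every $k\in\{0,\dots,d\}$, the number of cubes $Q'\subset Q$ of rank at most $k$ does not exceed

$$M^d(c_0/M)^{d-k}. \tag{4.5}$$

*Step 2: few cubes have a large defect.* Let $P$ have generation $j$, and let $T=Q_0\supset Q_1\supset\dots\supset Q_j=P$ be its ancestors in the successive generations. Let $i_k$ be the largest $i\in\{1,\dots,j\}$ for which $Q_i$ has rank at least $k$, and let $i_k=0$ if there is none. Then $j\ge i_1\ge\dots\ge i_d\ge0$. Define the *defect*

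$$\Delta(P)=\sum_{k=1}^d(j-i_k).$$

For a given sequence $(i_1,\dots,i_d)$, the rank of $Q_i$ is at most $k_i:=\#\{k:i_k\ge i\}$, and $\sum_{i=1}^j(d-k_i)=\Delta$. By (4.5), at most $M^{dj}(c_0/M)^\Delta$ cubes $P$ have this sequence. The number of sequences with defect $\Delta$ is at most $(\Delta+1)^d\le2^{d\Delta}$.

Fix $M$ so that $M^\eta\ge2^dc_0$. Then, for every integer $\Delta\ge0$,

$$\#\{P:\Delta(P)=\Delta\}\le\ell^{-d}M^{-(1-\eta)\Delta}. \tag{4.6}$$

From now on, constants may depend on $M$.

*Step 3: marked cubes have a large defect.* Let $P$ be marked. Put

$$\lambda_k=\ell^rM^{(r-1)(i_k-1)},\qquad S_k=\{t\in T:\ \operatorname{dist}(t,P)\le k\ell/d,\ \ v_P(t)>a_k\}.$$

Then $\ell/d\ge\lambda_1\ge\dots\ge\lambda_d$, the set $S_0$ is nonempty, and $S_d\subset P^*$. We claim that, for $k=1,\dots,d$ and every $t\in S_{k-1}$,

$$\text{some $k$-projection of }S_k\cap\mathbb B_{\lambda_k}(t)\text{ contains a cube of side }\theta\lambda_k. \tag{4.7}$$

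If $i_k=0$, then $\lambda_k\le\ell^r$. Lipschitz continuity gives $T\cap\mathbb B_{\lambda_k}(t)\subset S_k$, and (4.7) follows.

If $i_k\ge1$, let $Q=Q_{i_k-1}$, so that $\lambda_Q=\lambda_k$. The cube $Q_{i_k}$ has rank at least $k$, and $t\in P^*\subset Q_{i_k}^*$. Hence $t\notin Z_k(Q)$. Choose $w\in W_Q$ as in (3.2). Taking $t'=t$ there, and using $h\le\ell$, we find that $(t,w)\in E_k(Q)$.

Let $t'$ belong to the set (4.4), with corresponding $w'$. Then $t'\in T$ and $\operatorname{dist}(t',P)\le k\ell/d$. By (3.2),

$$v_P(t')\ge\Phi_Q(t',w)-3L\ell^r\ge\Phi_Q(t',w')-4L\ell^r>a_{k-1}-5L\ell^r=a_k.$$

The set (4.4) is therefore contained in $S_k\cap\mathbb B_{\lambda_k}(t)$, and (b) proves (4.7).

We now combine the $d$ statements (4.7). Put $n_k=\mathcal N(S_{k-1},\lambda_k)$, so that $n_1\ge1$. We can select at least $c\,n_k$ points of $S_{k-1}$ at mutual distances greater than $4\lambda_k$, with $c>0$ depending only on $d$.

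Let $k<d$. For each selected point $t$, (4.7) shows that $S_k\cap\mathbb B_{\lambda_k}(t)$ meets at least $(\theta\lambda_k/\lambda_{k+1})^k$ grid cubes of side $\lambda_{k+1}$. No such cube meets two of these balls. Hence

$$n_{k+1}\gtrsim n_k(\lambda_k/\lambda_{k+1})^k.$$

For $k=d$, (4.7) provides a full cube in each of the disjoint balls, so $\operatorname{vol}S_d\gtrsim n_d\lambda_d^d$. Multiplying these inequalities, we obtain

$$\operatorname{vol}S_d\gtrsim\lambda_1\lambda_2\cdots\lambda_d=\ell^dM^{-(r-1)(\Delta(P)+d)}.$$

On the other hand, $a_d=L\ell^r$, and $P^*$ is a union of at most $3^d$ dyadic cubes of side $\ell$. Conditions (4.1) and (4.2) give $\operatorname{vol}S_d\le3^d\mu(\ell)$. Every marked cube therefore satisfies

$$M^{-(r-1)\Delta(P)}\lesssim\mu(\ell)/\ell^d. \tag{4.8}$$

*Step 4: conclusion.* Summing (4.6) over the defects allowed by (4.8), we find that the number of marked cubes is at most a constant times

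$$\ell^{-d}\big(\mu(\ell)/\ell^d\big)^{(1-\eta)/(r-1)}.$$

By (3.3), a point at which $v>(5d+3)L\ell^r$ lies in $\{t\in P:v_P(t)>a_0\}$ for some marked $P$. Each of these sets has volume at most $\mu(\ell)$. Thus

$$\operatorname{vol}\{v>(5d+3)L\ell^r\}\lesssim\big(\mu(\ell)/\ell^d\big)^{(r-\eta)/(r-1)}\lesssim(h/\ell)^\beta,$$

where the strict upper bound on $\beta$ absorbs the logarithms. This proves (4.3).

Finally, let $j_*$ be the largest $j$ with $M^{-j}\ge h$, and put $y_j=(5d+3)LM^{-rj}$. Since $v\le y_0$ and $\beta>rp$,

$$\int_Tv_+^p\le y_{j_*}^p+\sum_{j=1}^{j_*}y_{j-1}^p\operatorname{vol}\{v>y_j\}\lesssim h^{rp}+h^{rp}\sum_{j=1}^{j_*}(hM^j)^{\beta-rp}\lesssim h^{rp}.\qquad∎$$

## 5. Interpolation and cubature from Euler–Newton iterates

We can now prove the main result.

**Theorem 5.1.** *Fix $d,n,K$ and $r\ge2$. For every $h=2^{-J}$ there are a set $X=\{t_i\}\subset T$ of $O(h^{-d})$ nodes and a reconstruction rule, both depending only on $d,n,r,K,h$, with the following property. Let $(f,C,\bar u)\in\mathcal P(r,K)$, and let $\varepsilon\ge0$ and vectors $u_i$ with $|u_i-\bar u(t_i)|\le\varepsilon$ be given. From these data the rule produces a function $\hat u$ such that*

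$$\|\hat u-\bar u\|_{L^p}\lesssim\varepsilon+\begin{cases}h^r,&0<p<d/(r-1),\\ h^{1+d/p-\eta},&d/(r-1)\le p<\infty,\ \ \eta>0,\\ h,&p=\infty.\end{cases} \tag{5.1}$$

*The constants depend only on $d,n,r,K,p,\eta$. The function $\hat u$ consists of $h^{-d}$ semialgebraic pieces of bounded complexity, and it is computed with $h^{-O(1)}$ operations.*

*One may instead take for $X$ a sample of $N$ independent uniform points. For large $N$, the conclusions then hold with probability at least $1-1/N$, with $h$ of order $(N^{-1}\log N)^{1/d}$.*

*Proof.* Take $(L,s)$ from Proposition 3.2. The rule finds a model tree $(\hat\Phi_Q)$ of depth $J$ with constants $(L,s)$ such that

$$|\hat v_Q(t_i)-u_i|\le L\ell_Q^{\,r}+\varepsilon\quad\text{whenever }t_i\in Q^*. \tag{5.2}$$

It returns the function $\hat u$ represented by this tree. Such a tree exists, since the tree $(\Phi_Q)$ of Proposition 3.2 satisfies (5.2).

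To estimate the error, define

$$\Psi_Q(t,w,\hat w)=|\Phi_Q(t,w)-\hat\Phi_Q(t,\hat w)|-2\varepsilon.$$

This is a real-valued model tree with $m=2n$ and constants $(2L,s')$, where $s'$ depends only on $d,n,s$. Let $X$ be an $(h,s')$-dense set, of either of the two kinds in Lemma 4.2. By (3.4) and (5.2), we have $\Psi_Q(\cdot,0,0)\le2L\ell_Q^r$ on $X\cap Q^*$. Theorem 4.3 therefore applies to the function $v$ represented by $(\Psi_Q)$. Moreover,

$$|\hat u-\bar u|\le v_++2\varepsilon+\tfrac12Lh^r.$$

This proves the first and third cases of (5.1). In the second case, for any $0<p'<d/(r-1)$,

$$\int_Tv_+^p\le(4Lh)^{p-p'}\int_Tv_+^{p'}\lesssim h^{p+(r-1)p'}.$$

Take $p'$ close to $d/(r-1)$, and note that $r\ge1+d/p$ in this case.

It remains to find a tree in polynomially many operations. Let $\mathcal F$ be the family of all $L$-Lipschitz functions $T\times W\to[-L,L]^n$ of complexity at most $s$. By (S1), it is indexed by a semialgebraic set in a space of fixed dimension.

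Take grids of spacing $c\,h^{r+1}$ in the domain and in $[-L,L]$. Compare each component of a function, at each point of the first grid, with each value of the second. This gives $h^{-O(1)}$ conditions of bounded complexity on the index. By (S4) we can select one function for each realizable outcome. If $c$ is small, the resulting set $\mathcal F_h$ approximates every member of $\mathcal F$ uniformly within $Lh^{r+1}/2$, and it has $h^{-O(1)}$ elements.

Rounding the tree of Proposition 3.2 to $\mathcal F_h$ preserves (3.1) and (5.2). Hence there is an admissible tree with all its entries in $\mathcal F_h$.

We find one by dynamic programming, from level $J$ upward. Retain a pair $(Q,\Phi)$ with $\Phi\in\mathcal F_h$ if it satisfies (5.2) and if, for every child $Q'$ in the tree, some retained pair $(Q',\Phi')$ is related to it by (3.1). Condition (3.1) is a first-order formula of bounded size, so the whole computation takes $h^{-O(1)}$ operations. Some pair at the root is retained, and descending from it gives the required tree. ∎

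To generate the data, order the cubes of side $h$ so that consecutive cubes share a face, beginning with the cube at the origin. List the nodes cube by cube. Consecutive nodes are then at distance at most $2h$.

Start from $t_0=0$ with $|u_0-\bar u(0)|\le h$. For small $h$, Proposition 2.3 shows that method (1.2) with $q$ correctors gives $\varepsilon=O(h^r)$ as soon as $2^{q+1}\ge r$. Thus (1.3) is attained with $O(h^{-d})$ linearized variational inequalities. For $r\le4$ the method of [8] suffices without additional correctors.

Next let $\varphi:T\times\mathbb R^n\to\mathbb R$ be integrable in $t$ and $1$-Lipschitz in $u$, and put

$$\mathcal I=\int_T\varphi(t,\bar u(t))\,dt.$$

A bounded probability density on $T$ can be included in $\varphi$, up to a constant factor.

**Corollary 5.2.** *Let $(f,C,\bar u)\in\mathcal P(r,K)$, let $h$ be small, and let $\bar u(0)$ be known within $h$. By solving $O(h^{-d})$ linearized variational inequalities one obtains:*

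1. *a deterministic approximation of $\mathcal I$ with error $O(h^r)$ if $r<1+d$, and $O(h^{1+d-\eta})$ for every $\eta>0$ otherwise;*
2. *a randomized approximation of $\mathcal I$ with root mean square error $O(h^{r+d/2})$ if $r<1+d/2$, and $O(h^{1+d-\eta})$ for every $\eta>0$ otherwise.*

*Proof.* Use $q$ correctors, where $2^{q+1}\ge r+d/2$. The number $\hat{\mathcal I}=\int_T\varphi(t,\hat u(t))\,dt$ requires no further solutions of (1.1). Part 1 follows from (5.1) with $p=1$.

For part 2, draw $N=h^{-d}$ independent uniform points $\tau_i$. Compute $\tilde u_i=\bar u(\tau_i)+O(h^{r+d/2})$ by one continuation step from a node in the same cube of side $h$. The estimator

$$\hat{\mathcal I}+\frac1N\sum_{i=1}^N\big[\varphi(\tau_i,\tilde u_i)-\varphi(\tau_i,\hat u(\tau_i))\big]$$

has root mean square error at most $N^{-1/2}\|\hat u-\bar u\|_{L^2}+O(h^{r+d/2})$. Apply (5.1) with $p=2$. ∎

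## 6. Sharpness of the orders

In this section a *method* observes the exact values of $\bar u$ at no more than $N$ points. It may choose the points adaptively and, unless called deterministic, at random. Its error is the worst case, over the class, of the root mean square error. For cubature we take $\varphi(t,u)$ to be the last coordinate of $u$.

**Theorem 6.1.** *Let $n\ge d+2$, $1\le p\le\infty$, and $h=N^{-1/d}$, and let $K$ be sufficiently large in terms of $d,n,r$. There is $c>0$, independent of $N$, for which the following hold.*

1. *On $\mathcal P(r,K)$, every method has $L^p$ error at least $ch^{\min\{r,1+d/p\}}$ and cubature error at least $ch^{\min\{r+d/2,1+d\}}$. Every deterministic method has cubature error at least $ch^{\min\{r,1+d\}}$.*
2. *If condition 3 is removed from Definition 2.1, these three bounds become $ch$, $ch^{1+d/2}$, and $ch$.*
3. *On $\mathcal P(r,K)$, every reconstruction from the values on a uniform grid of spacing $h$ has $L^p$ error at least $ch^{1+1/p}$.*

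*Proof.* Let $\|\cdot\|$ be the Euclidean norm, and let $R$ be a large constant depending on $d$. Choose $\delta\le1$ comparable to $h$, and $4N$ Euclidean balls $B_i\subset T$ of radius $\delta$ whose centers $\tau_i$ are at mutual distances at least $R\delta$.

A *bump of height $a$* in $B_i$ is a function $\psi_i:T\to\mathbb R^n$ vanishing outside $B_i$, whose last coordinate is nonnegative and is at least $a$ on the concentric ball of radius $\delta/2$. We use two standard arguments.

(I) Suppose that a branch $b$ and all the branches $b+\psi_i$ occur in the class. Fix the random choices of a method and run it on $b$. At least $3N$ balls are not visited. For each of them, the method gives the same answer on $b$ and on $b+\psi_i$. Apply the triangle inequality, and average over $i$ and over the random choices. The $L^p$ error is then at least $cah^{d/p}$, and the cubature error is at least $cah^d$.

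(II) Suppose that $b+\sum_{i\in S}\psi_i$ occurs in the class for every set $S$ of indices. Choose $S$ uniformly at random. Given the observations, the memberships in $S$ of at least $3N$ indices remain independent and unbiased. The expected $L^1$ error is therefore at least $ca$, and so is the $L^p$ error. The conditional variance of the integral is at least $cN(ah^d)^2$, so the cubature error is at least $cah^{d/2}$. A deterministic method cannot distinguish $S=\emptyset$ from the set of all indices that it leaves unvisited on $b$. Its cubature error is thus at least $ca$.

Taking $C=\mathbb R^n$ and $f(t,u)=u-\sum_{i\in S}\psi_i(t)$, with smooth bumps of height $c\delta^r$, we obtain from (II) the exponents $r$, $r+d/2$, and $r$ in part 1.

We now produce bumps of height $c\delta$ by changing the convex set. We may assume $n=d+2$, since zero coordinates can be inserted. Put

$$b(t)=\big(t,-\tfrac12\|t\|^2,0\big),\qquad\xi(t)=(t,1,0),\qquad f(t,u)=u-b(t)-\xi(t).$$

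For any closed convex $C$, the solution of (1.1) is the Euclidean projection of $b(t)+\xi(t)$ on $C$. It is strongly regular with uniform constants. Let

$$C_0=\operatorname{conv}b(T),\qquad z_i=b(\tau_i)+\big(0,\tfrac12\delta^2,\delta\big),\qquad C_i=\operatorname{conv}(C_0\cup\{z_i\}).$$

By Carathéodory's theorem and (S1), these sets and their normal cone mappings have bounded complexity. Direct calculation gives

$$\langle\xi(t),b(t')-b(t)\rangle=-\tfrac12\|t'-t\|^2,\qquad\langle\xi(t),z_i-b(t)\rangle=\tfrac12\big(\delta^2-\|t-\tau_i\|^2\big). \tag{6.1}$$

Hence the solution for $C_0$ is $b$, and the solution for $C_i$ is $b+\psi_i$ with $\psi_i=0$ outside $B_i$.

Fix $t\in B_i$ and omit it from the notation. Write $b+\psi_i=(1-\gamma)y+\gamma z_i$ with $y\in C_0$ and $\gamma\in[0,1]$. The last coordinate of $\psi_i$ is $\gamma\delta$. The projection is characterized by

$$\langle\xi-\psi_i,\ x-b-\psi_i\rangle\le0\quad\text{for all }x\in C_i. \tag{6.2}$$

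Taking $x=b$ and using (6.1), we get

$$\|\psi_i\|^2\le\langle\xi,\psi_i\rangle\le\tfrac12\gamma\delta^2. \tag{6.3}$$

Now suppose $\|t-\tau_i\|\le\delta/2$, and take $x=z_i$. Since $\|z_i-b\|\lesssim\delta$,

$$\tfrac38\delta^2\le\langle\xi,z_i-b\rangle\le\langle\xi,\psi_i\rangle+\|\psi_i\|\,\|z_i-b\|\lesssim\sqrt\gamma\,\delta^2.$$

Thus $\gamma$ is bounded below by a positive constant, and $\psi_i$ is a bump of height $c\delta$. Argument (I) gives the exponents $1+d/p$ and $1+d$. This completes part 1.

For part 2, let $C_S=\operatorname{conv}(C_0\cup\{z_i:i\in S\})$. We claim that its solution is $b+\sum_{i\in S}\psi_i$. Outside the selected balls this follows from (6.1). Let $t\in B_i$ with $i\in S$, let $l\ne i$, and put $\varrho=\|t-\tau_l\|\ge(R-1)\delta$. By (6.1) and (6.3),

$$\langle\xi-\psi_i,\ z_l-b-\psi_i\rangle\le\tfrac12(\delta^2-\varrho^2)+c_1\delta\varrho,$$

where $c_1$ depends only on $d$. The right side is negative if $R$ is large. Hence (6.2) holds on all of $C_S$, which proves the claim. Argument (II) with $a=c\delta$ gives part 2.

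For part 3, use the construction of a single $C_i$ with one parameter, taken to be the first coordinate of $t$. Place the support of the bump between two adjacent grid hyperplanes. The bump vanishes at all grid points, and its $L^p$ norm is at least $ch^{1+1/p}$. ∎

## 7. Economic equilibrium with uncertain endowments

The exchange model of [9], as specialized in [8, section 5], has two agents who trade one good against money. Its equilibrium solves a variational inequality over a product of intervals. The function in that inequality is smooth as long as the holdings are positive. In [8] the four initial endowments move along a prescribed curve.

Let them instead vary independently in a box, and consider a continuous branch of equilibria with positive holdings which is strongly regular over that box. Sufficient conditions for strong regularity are given in [9]. After rescaling, we are in the setting above with $d=4$, and $r$ may be chosen freely.

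For $r=4$ we have $d/(r-1)=4/3$. Theorem 5.1 shows that the iterates of method (1.2), with its single corrector, determine prices and holdings with mean absolute error $O(h^4)$ over the whole box. This is the order that [8] established at the nodes. In terms of the number $N$ of linearized problems solved, the error is $O(N^{-1})$, compared with the bound $O(N^{-1/4})$ that follows from Lipschitz continuity. With $r=5$ and two correctors, the same theorem gives mean absolute error $O(N^{-5/4+\eta})$ for every $\eta>0$. The expected equilibrium price, under any bounded density of endowments, is then obtained with the same accuracy.
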